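# Exact Performance of Sparse Rademacher Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact failure exponent of the sparse Rademacher projections of Kane and Nelson at small distortion $\epsilon$.

The central result is a phase transition. With failure probability $\delta$, these matrices attain the dimension $(4+o(1))\epsilon^{-2}\log(1/\delta)$, which is optimal among all random linear maps, if and only if they have at least $(0.5547\ldots-o(1))\,\epsilon^{-1}\log(1/\delta)$ non-zeros per column. At this threshold the worst input jumps from a completely spread vector to a vector with two coordinates. Below it we find the exact price of sparsity. Non-asymptotically, Achlioptas' bound for dense matrices holds unchanged at every density above $2\epsilon/3$.

The analysis is non-oblivious. It gives the exponent of individual inputs and the exact constants in the trade-off for feature hashing, which was known only up to constant factors.

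## 1 Introduction

### 1.1 Background and Related Work

A random linear map can shorten a vector drastically while almost keeping its length [9]. The guarantee takes the form

$$\mathbf P\big[\,\big|\|\Phi x\|^2-1\big|\ge\epsilon\,\big]\le\delta\quad\text{for every unit vector }x, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$. For dense matrices the picture is precise. Achlioptas [1] proved that independent signs achieve (1) with $m=(4+o(1))\epsilon^{-2}\log(1/\delta)$. Burr, Gao and Knoll [2] showed that no distribution improves the constant 4 when $n$ is large. Skorski and Temperoni [14] proved that the moments of the distortion are Schur-concave in $(x_i^2)$, so that flatter inputs are harder.

Sparse matrices are faster to apply [4,10]. In the construction of Kane and Nelson [10], the $m$ rows form $s$ blocks of $b=m/s\ge2$ rows, and

$$\Phi_{ri}=\zeta_{ri}/\sqrt s. \tag{2}$$

Independently for each column and block, one uniformly chosen $\zeta_{ri}$ is a random sign and the others are zero. The case $s=1$ is *feature hashing* [16].

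Here much less is known exactly. The choice $m=O(\epsilon^{-2}\log(1/\delta))$ and $s=\Theta(\epsilon^{-1}\log(1/\delta))$ suffices [3,10]. Skorski [13] obtained a Bennett-type bound that yields the constant 4 when the density $s/m$ is much larger than $\epsilon$. For sparser matrices, the largest admissible ratio $\|x\|_\infty/\|x\|$ was found up to constant factors by Freksen, Kamma and Larsen [7] for $s=1$, and by Jagadeesan [8] for general $s$.

These constants enter the exponent of $\delta$. The authors of [14] point to the resulting exponential gap between sparse guarantees and the no-go result [2], and their experiments favour dense matrices. This leads to the problem studied here:

> **Find exactly how much confidence is lost by making a Rademacher projection sparse, and on which inputs.**

### 1.2 Our Contribution

**(a) A sharp threshold.** The worst-case exponent equals the dense one precisely when the density is at least $0.1386\ldots\epsilon$. We also compute it at lower densities.

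**(b) A lossless finite bound.** At density $2\epsilon/3$ or more, the bound of [1] holds for all $m$, $n$ and $\epsilon$.

**(c) Non-oblivious exponents.** At densities of order $\epsilon$ or more, one explicit function of the input determines its exponent.

**(d) Exact trade-offs for spread inputs.** We compute the exponent under a constraint on $\|x\|_\infty$, outside one narrow window of parameters. This makes the trade-offs of [7,8] asymptotically exact.

### 1.3 Organization

Section 2 fixes notation. Section 3 states the results, presents the tools and compares with earlier bounds. Section 4 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Inputs are unit vectors and logarithms are natural. The *distortion* is $E(x)=\|\Phi x\|^2-1$, and the *density* is $p=s/m=1/b$. We write

$$u=\frac{\epsilon}{p},\qquad \delta_\nu=\sup\big\{\mathbf P[|E(x)|\ge\epsilon]:\ n\ge1,\ \|x\|=1,\ \|x\|_\infty\le\nu\big\}.$$

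Thus $\delta_1$ is the worst-case failure probability. Asymptotic statements concern arbitrary sequences of parameters, so proofs may pass to subsequences. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that the ratio stays between positive constants.

The *Poisson rate function* is

$$H(t)=\sup_{\theta\ge0}\,(\theta t-\cosh\theta+1)=t\operatorname{arcsinh}t-\sqrt{1+t^2}+1,\qquad t\ge0 .$$

Its derivative $\operatorname{arcsinh}t$ is increasing and concave. Hence $H(t)/t$ increases and $H(t)/t^2$ decreases from $1/2$ to $0$. Also $\frac t2\operatorname{arcsinh}t\le H(t)\le t\log(1+2t)$, and $H(t)\sim t\log t$ as $t\to\infty$.

The *critical ratio* $u_*=7.210\ldots$ is the unique positive solution of $H(u)=u^2/4$. The proofs use only $7.2<u_*<7.22$, which follows from $H(7.2)=12.969\ldots$ and $H(7.22)=13.022\ldots$.

A *quadratic chaos* $V=\sum_{i<j}c_{ij}r_ir_j$ in independent signs satisfies $\|V\|_q\le(q-1)\|V\|_2$ for $q\ge2$ [12, Chapter 9]. Since $\mathbf EV=0$, Hölder's inequality gives

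$$\mathbf P[V\ge0]\ge1/324. \tag{3}$$

We use the *Gärtner–Ellis theorem* [5, Theorem 2.3.6] in the following form. Suppose that $w\to\infty$ and $w^{-1}\log\mathbf Ee^{twW}\to\Gamma(t)$ for all real $t$, where $\Gamma$ is smooth and even and $\inf\Gamma''>0$. Then $-w^{-1}\log\mathbf P[\pm W\ge1]\to\sup_t(t-\Gamma(t))$.

## 3 Results

### 3.1 Main Result

**Theorem 1 (Worst-case performance).** *Let $\Phi$ be sampled as in (2).*

**(a)** *If $p\ge2\epsilon/3$, then*
$$\delta_1\le2\exp\Big(-\frac m2\big(\epsilon-\log(1+\epsilon)\big)\Big)\le2\exp\Big(-\frac{m\epsilon^2}{4}\Big(1-\frac23\epsilon\Big)\Big).$$

**(b)** *If $\epsilon\to0$, $\epsilon^2m\to\infty$ and $\epsilon s\to\infty$, then*
$$\log\frac1{\delta_1}\sim\epsilon^2m\cdot\min\Big\{\frac14,\ \frac{H(u)}{u^2}\Big\}.$$
*The exponent is attained by long flat vectors for $u\le u_*$, and by $(1,1)/\sqrt2$ for $u\ge u_*$.*

**Corollary 1 (The price of sparsity).** *Let $\epsilon,\delta\to0$ and $L=\log(1/\delta)$. Let $s\sim\sigma L/\epsilon$ and $m\sim\kappa L/\epsilon^2$ with fixed $\sigma,\kappa>0$. Define*
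$$\kappa_*(\sigma)=\max\{4,\ \sigma\sinh\theta\},\qquad\text{where }\ \theta-\tanh(\theta/2)=1/\sigma .$$
*Then (1) eventually holds for all $n$ if $\kappa>\kappa_*(\sigma)$, and eventually fails for some $n$ if $\kappa<\kappa_*(\sigma)$. Moreover, $\kappa_*(\sigma)=4$ exactly when $\sigma\ge4/u_*=0.5547\ldots$.*

The dependence on the input is captured by

$$\Lambda_x(\lambda)=\sum_{i<j}\big(\cosh(2\lambda x_ix_j)-1\big),\qquad\Lambda_x^*(u)=\sup_{\lambda}\big(\lambda u-\Lambda_x(\lambda)\big).$$

**Theorem 2 (Individual inputs).** *Let $\epsilon\to0$, $\epsilon^2m\to\infty$ and $u=O(1)$. For any inputs with $\|x\|_\infty$ bounded away from $1$,*
$$-\log\mathbf P[|E(x)|\ge\epsilon]\sim\epsilon^2m\cdot\Lambda_x^*(u)/u^2 .$$

The leading term of $\Lambda_x$ is $(1-\|x\|_4^4)\lambda^2$. It is Schur-concave in $(x_i^2)$, in agreement with [14]. The higher terms are largest on two equal coordinates, and they cause the transition.

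For inputs with $\|x\|_\infty\le\nu$, put $\mu=p/\nu^2$ and

$$R_{\rm pair}(t)=\frac{m\mu^2}{2}H\Big(\frac t\mu\Big),\qquad R_{\rm pile}(t)=\max\Big\{\mu H\Big(\sqrt{\frac{tm}{\mu}}\Big),\ ts\log\frac1p\Big\},$$

$$R=R(\epsilon)=\min_{0\le t\le\epsilon}\big(R_{\rm pair}(\epsilon-t)+R_{\rm pile}(t)\big).$$

The first function is the cost of creating distortion $t$ through many colliding pairs of coordinates. The second is the cost of piling many coordinates into few rows.

**Theorem 3 (Spread inputs).** *Let $\epsilon\to0$.*

**(a)** *If $\nu\in(0,1]$ is fixed, $u\to\infty$ and $\epsilon s\to\infty$, then*
$$\log\frac1{\delta_\nu}\sim\epsilon s\cdot\min_{k\ge2}\frac{\log u+(k-2)\log(1/p)}{(k-1)\min\{1,k\nu^2\}} .$$

**(b)** *If $\nu\to0$ and $R/\log m\to\infty$, then $\log(1/\delta_\nu)\ge(1-o(1))R$. Moreover,*
$$\log(1/\delta_\nu)\sim R$$
*whenever $\epsilon s\nu^2\le1$, or $\epsilon s\nu^2\to\infty$, or $R/\log^2m\to\infty$.*

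For feature hashing the condition $\epsilon s\nu^2\le1$ is automatic. This gives the constants in the formula of [7].

**Corollary 2 (Feature hashing).** *Let $s=1$ and $L=\log(1/\delta)$. Suppose that $\epsilon\to0$, $L/\log m\to\infty$ and $\epsilon^2m/L\to\infty$. Then*
$$\sup\{\nu:\delta_\nu\le\delta\}\sim\sqrt\epsilon\,\min\left\{\frac{\log(\epsilon m/L)}{L},\ \sqrt{\frac{\log(\epsilon^2m/L)}{2L}}\right\}.$$

The proof of Theorem 1 has three steps. We make the rows independent, expand one row according to the number of colliding coordinates, and optimize the two-coordinate term over all inputs.

### 3.2 Techniques: Comparison with Independent Rows

Every column of $\Phi$ has norm one, so

$$X:=sE(x)=\sum_{r=1}^m\sum_{i\ne j}x_ix_j\zeta_{ri}\zeta_{rj}.$$

Let $\zeta_i\in\{-1,0,1\}$ be independent and symmetric with $\mathbf P[\zeta_i\ne0]=p$. Put $Z=\sum_{i\ne j}x_ix_j\zeta_i\zeta_j$, and let $X'$ be a sum of $m$ independent copies of $Z$.

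Let $\mathcal F$ be the class of $C^2$ functions with convex second derivative. Comparisons over such classes go back to Eaton [6] and Utev [15]. They apply here because $X$ is affine in each column.

**Lemma 1.** *Let $f\in\mathcal F$.*

**(a)** $\mathbf Ef(X)\le\mathbf Ef(X')$.

**(b)** *Let $|w_i|\le1$. Let $\zeta_i'\in\{-1,0,1\}$ be independent and symmetric with $\mathbf P[\zeta_i'\ne0]=pw_i^2$. Then*
$$\mathbf Ef\Big(\sum_{i<j}w_iw_j\zeta_i\zeta_j\Big)\le\mathbf Ef\Big(\sum_{i<j}\zeta'_i\zeta'_j\Big).$$

By symmetry we may assume $x_i\ge0$. Every monomial in the matrix entries has non-negative expectation, so all moments of $X$ are non-negative. For $\lambda\ge0$ this gives $\mathbf Ee^{-\lambda X}\le\mathbf Ee^{\lambda X}$, and Lemma 1 yields

$$\mathbf P[|E(x)|\ge\epsilon]\le2e^{-\lambda\epsilon s}\big(\mathbf Ee^{\lambda Z}\big)^m. \tag{4}$$

### 3.3 Techniques: Sparse Rademacher Chaoses

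Expansions over even multigraphs were used in [7,10] to bound moments. Grouping the graphs by their number of vertices allows a term-by-term comparison with the Gaussian case. Let $d_k=\mathbf E(g^2-1)^k$ for a standard normal $g$.

**Lemma 2 (Expansion in the density).** *For $\lambda>0$ we have*
$$\mathbf Ee^{\lambda Z}=1+\sum_{k\ge2}p^kD_k,$$
*where $D_k\ge0$ and $D_2=\Lambda_x(\lambda)$. Furthermore:*

**(a)** *if $\|x\|_\infty\le\nu$, then $D_k\le(e^2\lambda)^ke^{\lambda z_k}$, where $z_k=(k-1)\min\{1,k\nu^2\}$;*

**(b)** *if $\lambda\le3/4$ and $k\ge3$, then $D_k\le\lambda^kd_k/k!$.*

The function $\min\{u^2/4,H(u)\}$ is not convex, so it cannot be recovered from a single bound on the moment generating function that holds for all inputs. The Chernoff parameter must depend on $x$.

**Lemma 3 (Two extremal inputs).** *Let $x$ be a unit vector.*

**(a)** *If $\|x\|_4^4\le1/4$, then $\Lambda_x(\lambda)\le\lambda^2$ for $0\le\lambda\le3.61$.*

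**(b)** *If $\|x\|_4^4\ge1/4$, then $\Lambda_x(\lambda)\le\cosh\lambda-1$ for $\lambda\ge2.67$.*

**(c)** *In both cases $\Lambda_x(\lambda)\le\lambda^2$ for $0\le\lambda\le2.67$. For every $u>0$ there is $\lambda\in[0,u]$ with*
$$\lambda u-\Lambda_x(\lambda)\ge\min\{u^2/4,\ H(u)\}.$$

Theorem 3(b) also needs a truncation, which follows Nagaev's treatment of stretched-exponential sums [11]. Flat and two-coordinate vectors already served as hard instances in [7,8,10]. Here we match their costs exactly.

### 3.4 Numerical Comparison

Table 1 compares worst-case guarantees for small $\epsilon$. Table 2 evaluates Corollary 1.

| Source | Density | $\log(1/\delta_1)/(\epsilon^2m)$ |
|---|---|---|
| [2] | any distribution | at most $1/4+o(1)$ |
| [1] | $p=1$ | at least $1/4-o(1)$ |
| [3,10] | $p=\Omega(\epsilon)$ | $\Omega(1)$ |
| [13] | $\epsilon\ll p\ll1$ | at least $1/4-o(1)$ |
| **Theorem 1** | $p\ge\epsilon/u_*$ | $\sim1/4$ |
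| **Theorem 1** | $p\le\epsilon/u_*$ | $\sim H(u)/u^2$ |

*Table 1. Failure exponents.*

| $\sigma$ | $\ge0.555$ | $0.5$ | $0.4$ | $0.25$ | $0.2$ |
|---|---|---|---|---|---|
| $\kappa_*(\sigma)$ | $4$ | $4.51$ | $6.22$ | $18.3$ | $40.1$ |

*Table 2. The dimension $\kappa_*L/\epsilon^2$ needed with $\sigma L/\epsilon$ non-zeros per column.*

For a fixed input, $\Lambda_x^*(u)/u^2$ decreases with $u$. This agrees with the advantage of dense matrices observed in [14]. By Theorem 1, that advantage does not affect the worst-case exponent until $u$ exceeds $u_*$.

## 4 Conclusions

For the construction (2), sparsity costs nothing in the worst-case exponent down to an explicit density. Below that density the cost is explicit and comes from two-coordinate inputs. For very spread inputs, the exponent results from a competition between colliding pairs and pile-ups.

Two points are left open. The constant $2/3$ in the finite bound is larger than the asymptotic threshold $1/u_*$. Theorem 3(b) is only one-sided when $1<\epsilon s\nu^2=O(1)$ and $R=O(\log^2m)$ hold together. The thresholds concern (2), and we make no claim about the least sparsity of other distributions.

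## A Proofs

### A.1 Proof of Lemma 1

Define

$$\nabla_cf(a)=\frac{f(a+c)+f(a-c)}2-f(a)=c^2\int_0^1(1-t)\,\frac{f''(a+tc)+f''(a-tc)}2\,dt .$$

Since $f''$ is convex, $\nabla_cf(a)$ is convex in $a$, and $\nabla_cf(a)/c^2$ is non-decreasing in $|c|$.

(a) For independent signs $r_j$, telescoping and Jensen's inequality give

$$\mathbf Ef\Big(a+\sum_jr_jc_j\Big)\ge f(a)+\sum_j\nabla_{c_j}f(a).$$

Condition on everything except the entries of one column in one block. Then $X=a+\sum_{j\le b}\xi_jc_j$, where $\xi_j$ are these entries, and $\mathbf Ef(X)=f(a)+p\sum_j\nabla_{c_j}f(a)$.

Replace the $\xi_j$ by independent copies of $\zeta_1$. Conditioning on their support and using the last display shows that the expectation does not decrease. Repeat for all columns and blocks.

(b) Replace $w_i\zeta_i$ by $\zeta_i'$ one index at a time, using $p\nabla_{w_ic}f(a)\le pw_i^2\nabla_cf(a)$. ∎

### A.2 Proof of Lemma 2

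Let $q_i=x_i^2$ and discard zero coordinates. Expand $e^{\lambda Z}=\prod_{i<j}\exp(2\lambda x_ix_j\zeta_i\zeta_j)$. The terms correspond to loopless multigraphs. After taking expectations only those with even degrees remain, with one factor $p$ for each non-isolated vertex. Thus $D_k=\sum_{|A|=k}\Delta_A$, where

$$\Delta_A=\sum_{(j_i)\in\mathbb Z_{\ge1}^A}\mathcal M(j)\prod_{i\in A}\frac{(2\lambda q_i)^{j_i}}{(2j_i)!}. \tag{5}$$

Here $\mathcal M(j)$ counts loopless perfect matchings of half-edges, with $2j_i$ half-edges at vertex $i$. Indeed, a multigraph with edge multiplicities $n_e$ arises from $\prod_i(2j_i)!/\prod_e n_e!$ matchings. Summing the graphs on two vertices gives $D_2=\Lambda_x(\lambda)$. Below, $Q=\sum_{i\in A}q_i$.

(a) Put $q_i'=q_i+1/(\lambda k)$. The series (5) has non-negative coefficients and is divisible by $\prod_Aq_i$. Therefore

$$\Delta_A(q)\le\Delta_A(q')\prod_A\frac{q_i}{q_i'}\le\Delta_A(q')\,(\lambda k)^k\prod_Aq_i .$$

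Dropping all restrictions on the degrees gives

$$\Delta_A(q')\le\exp\Big(\lambda\sum_{i\ne j\in A}\sqrt{q_i'q_j'}\Big)\le e^{\lambda(k-1)Q+k}\le e^{\lambda z_k+k}.$$

Now sum over $A$, using $\sum_A\prod_Aq_i\le1/k!$ and $k^k/k!\le e^k$.

(b) By inclusion–exclusion, $d_J$ counts the perfect matchings of $2J$ points that avoid all pairs of one fixed perfect matching. Pairing the half-edges within each vertex shows that $\mathcal M(j)\le d_J$, where $J=\sum j_i$.

Gaussian integration by parts gives $d_{J+1}=2J(d_J+d_{J-1})$. For $J\ge2$ it follows that $d_J\ge2(J-1)d_{J-1}$, and then that $d_{J+1}\le2(J+1)d_J$. Hence $d_{k+l}\le d_k2^l(k+l)!/k!$.

By induction, $(2j)!\ge2\cdot12^{j-1}(j-1)!$. Inserting both estimates into (5) gives

$$\Delta_A\le\lambda^kd_k\prod_Aq_i\sum_{l\ge0}\binom{k+l}{l}\Big(\frac{\lambda Q}3\Big)^l=\lambda^kd_k\Big(1-\frac{\lambda Q}{3}\Big)^{-(k+1)}\prod_Aq_i .$$

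For $\lambda\le3/4$ we have $(1-\lambda Q/3)^2\ge1-Q/2$. For $k\ge3$ we have $(k+1)/2\le k-1$. It therefore suffices to prove

$$k!\sum_{|A|=k}(1-Q/2)^{-(k-1)}\prod_Aq_i\le1. \tag{6}$$

If there are fewer than $k$ coordinates, the sum is empty. Otherwise sample $k$ indices without replacement, with probabilities proportional to $q_i$. A given ordering of $A$ has probability

$$\prod_Aq_i\cdot\prod_{l=1}^{k-1}(1-Q_l)^{-1},$$

where $Q_l$ is the weight of its first $l$ elements. The average of $Q_l$ over $1\le l<k$ and over all orderings is $Q/2$. Apply Jensen's inequality to $\exp$ and to $-\log(1-t)$. It shows that the set $A$ is sampled with probability at least $k!(1-Q/2)^{-(k-1)}\prod_Aq_i$. Summing over $A$ proves (6). ∎

### A.3 Proof of Lemma 3

Let $q_i=x_i^2$, $t=\sum q_i^2$ and $\tau=2t$. Then

$$\Lambda_x(\lambda)=\sum_{k\ge1}a_k\frac{\lambda^{2k}}{(2k)!},\qquad a_k=\sum_{i<j}(4q_iq_j)^k .$$

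The $a_k$ are non-increasing because $4q_iq_j\le1$, and $a_1=2-\tau$. Jensen's inequality gives $\sum q_i^4\ge t^3$, so

$$a_2=8\Big(t^2-\sum q_i^4\Big)\le\tau^2(2-\tau).$$

Since $q_i^2(t-q_i^2)\le t^2/4$, we also have

$$a_3\le32\sum_{i<j}q_i^2q_j^2(q_i^2+q_j^2)=32\sum_iq_i^4(t-q_i^2)\le\tau^3 .$$

It follows that $a_k\le1$ for $k\ge2$: use $a_2$ if $\tau\le1$, and $a_1$ otherwise. Consequently, on $\lambda>0$,

$$\frac{\Lambda_x(\lambda)}{\lambda^2}\ \text{ is non-decreasing},\qquad\frac{\Lambda_x(\lambda)-(\cosh\lambda-1)}{\lambda^2}\ \text{ is non-increasing}. \tag{7}$$

So (a) and (b) need only be checked at $\lambda=3.61$ and $\lambda=2.67$, respectively. Write $(\cosh\lambda-1)/\lambda^2=\frac12+\alpha+\beta$ with $\alpha=\lambda^2/24$. The bounds on $a_k$ give

$$\Lambda_x(\lambda)/\lambda^2\le1-\tau/2+\alpha\tau^2(2-\tau)+\beta\tau^3. \tag{8}$$

(a) At $\lambda=3.61$ we have $\alpha<0.544$ and $\beta<0.3$. For $\tau\le1/2$ this gives $\alpha\tau(2-\tau)+\beta\tau^2<0.483<1/2$. Hence the right side of (8) is at most 1.

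(b) If $\tau\ge1$, then all $a_k\le1$ and the claim is immediate. For $1/2\le\tau\le1$, subtracting the right side of (8) from $\frac12+\alpha+\beta$ leaves

$$(1-\tau)\Big[\alpha(1+\tau-\tau^2)+\beta(1+\tau+\tau^2)-\tfrac12\Big].$$

At $\lambda=2.67$ we have $\alpha>0.297$ and $\beta>0.08$. With these values the bracket is concave in $\tau$ and exceeds $0.01$ at both endpoints.

(c) Put $\lambda_1=u_*/2\in(3.6,3.61)$ and $\lambda_2=\operatorname{arcsinh}u_*\in(2.67,2.68)$. Then $\lambda_1^2<\cosh\lambda_1-1$ and $\cosh\lambda_2-1<\lambda_2^2$.

Suppose first that $\|x\|_4^4\le1/4$. By (a) and (7), $\Lambda_x(\lambda)\le\cosh\lambda-1$ for $\lambda\ge\lambda_1$. Take $\lambda=u/2$ if $u\le u_*$, and $\lambda=\operatorname{arcsinh}u$ if $u\ge\sinh\lambda_1$. In between take $\lambda=\lambda_1$. The affine function $\lambda_1u-\lambda_1^2$ is at least $H(u)$ at both ends of that interval, and hence throughout it by convexity.

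Suppose next that $\|x\|_4^4\ge1/4$. By (b) and (7), $\Lambda_x(\lambda)\le\lambda^2$ for $\lambda\le\lambda_2$. Take $\lambda=u/2$ if $u\le2\lambda_2$, and $\lambda=\operatorname{arcsinh}u$ if $u\ge u_*$. In between take $\lambda=\lambda_2$. The affine function $\lambda_2u-\cosh\lambda_2+1$ is at least $u^2/4$ at both ends of that interval, and hence throughout it. ∎

### A.4 Proof of Theorem 2

Expand the moment generating function of one block's contribution to $X$. The terms involving a single pair of coordinates sum to $p\Lambda_x(\lambda)$. So this function equals $1+p\Lambda_x(\lambda)+h(\lambda)$, where the power series $h$ has non-negative coefficients.

Let $0\le\lambda=O(u)$. Then $\lambda=O(1)$ and $p\lambda=O(\epsilon)$. Lemmas 1(a) and 2(a) give

$$1+p\Lambda_x(\lambda)+h(\lambda)\le\big(\mathbf Ee^{\lambda Z}\big)^b\le\exp\big(p\Lambda_x(\lambda)+O(p^2\lambda^3)\big).$$

As $\Lambda_x(\lambda)=O(\lambda^2)$, we get $|h(-\lambda)|\le h(\lambda)=O(p^2\lambda^3)$. The blocks are independent. Therefore, uniformly over all unit $x$ and bounded real $t$,

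$$\frac{\log\mathbf Ee^{tuX}}{\epsilon^2m}=\frac{\Lambda_x(tu)}{u^2}+O(\epsilon). \tag{9}$$

Pass to a subsequence along which $u$ and all the coefficients $a_k\in[0,2]$ converge. Then $\Lambda_x(tu)/u^2$ converges locally uniformly to an even entire function $\Gamma$. Its second derivative is at least $\lim a_1$, which is positive because $a_1\ge2(1-\|x\|_\infty^2)$. In particular,

$$\Lambda_x^*(u)/u^2\to\sup_t(t-\Gamma(t))>0.$$

Since $uX=\epsilon^2m\cdot E(x)/\epsilon$, the Gärtner–Ellis theorem completes the proof. ∎

### A.5 Proof of Theorem 3(a)

Denote the minimum in the statement by $\lambda_\nu$. Since $1/p\ge u$, we have $\log u\le\lambda_\nu=O(\log u)$.

*Upper bound on $\delta_\nu$.* Fix $\eta\in(0,1)$ and take $\lambda=(1-\eta)\lambda_\nu$. By Lemma 2(a) and the identity $mp^2=\epsilon s/u$,

$$m\sum_{k\ge2}p^kD_k\le\epsilon s\sum_{k\ge2}(e^2\lambda)^k\Big(\frac{p^{k-2}}u\Big)^\eta\le\epsilon s\sum_{k\ge2}(e^2\lambda)^ku^{-\eta(k-1)}=o(\epsilon s).$$

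Apply (4) and let $\eta\to0$.

*Lower bound on $\delta_\nu$.* The ratio being minimized is non-decreasing in $k$ once $k\nu^2\ge1$. So we may assume that the minimum is attained at a fixed $k$. Take an admissible input with $k$ coordinates equal to $\min\{\nu,k^{-1/2}\}$, and put $r=\lceil\epsilon s/z_k\rceil$.

Consider the event that these $k$ coordinates all share a row in exactly $r$ blocks, and have equal signs in each of those blocks. Its probability is at least

$$\binom sr\Big(\frac p2\Big)^{(k-1)r}(1-p)^s\ge\exp\Big(-r\big[\log u+(k-2)\log(1/p)+O(1)\big]\Big).$$

The right side is $\exp(-(1+o(1))\epsilon s\lambda_\nu)$. Condition on this event and on the positions of all non-zero entries. Then $X$ equals $rz_k\ge\epsilon s$ plus a quadratic chaos in independent signs, and (3) applies. ∎

### A.6 Proof of Theorem 3(b): Upper Bound on $\delta_\nu$

For $a\ge1$, the properties of $H$ give $R_{\rm pair}(at)\le a^2R_{\rm pair}(t)$ and $R_{\rm pile}(at)\le aR_{\rm pile}(t)$. Thus $R_{\rm pile}$ is subadditive and $R(a\epsilon)\le a^2R(\epsilon)$. Also $R\le\epsilon^2m/4$, so eventually $\epsilon\ge m^{-1/2}$.

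Put

$$K=\nu^{-2},\qquad w_i=x_i/\nu,\qquad M=m\mu^2/2,\qquad N=\epsilon m\mu/2,$$

$$Y=\sum_iw_i\zeta_i,\qquad U=\sum_{i<j}w_iw_j\zeta_i\zeta_j\le Y^2/2 .$$

Then $X'/(\epsilon s)=N^{-1}\sum_{r\le m}U_r$, where the $U_r$ are independent copies of $U$. Since $\mu\ge1/m$, we have $R\le R_{\rm pair}(\epsilon)\le N\log(1+2m)$. Hence $N\to\infty$. All estimates below are uniform in $x$.

**Step 1: the tail of one row.** We use two bounds:

$$\log\mathbf Ee^{\theta Y}\le\mu(\cosh\theta-1),\qquad\log\mathbf Ee^{\theta Y}\le\frac{K\theta^2}{4\log(1/p)} .$$

The first follows from $\cosh(\theta w_i)-1\le w_i^2(\cosh\theta-1)$. The second follows by comparing Taylor coefficients for each summand, since

$$p\,(4\log(1/p))^j\le(4j/e)^j\le(2j)!/j! .$$

Put $c(y)=\mu H(y/\mu)$. Chernoff's inequality gives, for $z\ge0$,

$$\mathbf P[U\ge z]\le2e^{-C(z)},\qquad C(z)=\max\Big\{c(\sqrt{2z}),\ \frac{2z}{K}\log\frac1p\Big\}=R_{\rm pile}\Big(\frac{\epsilon z}N\Big). \tag{10}$$

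**Step 2: the truncation level.** Fix a small $\eta>0$ with $1/\eta$ an integer. Set $\theta_0=R/(\eta N)$ and $\rho=\mu\theta_0$. Then

$$\rho\le\epsilon/(2\eta)\to0,\qquad m\rho^2\le R/\eta^2 .$$

Define $y_0>0$ by $c(y_0)=2\theta_0y_0^2$, and put $z_0=y_0^2/2$. The number $t_0=y_0/\mu$ satisfies $H(t_0)/t_0^2=2\rho$. Hence $t_0\to\infty$, and eventually $t_0\ge1/(2\rho)$.

We claim that $y_0\to\infty$. Otherwise $y_0\le y_1$ along a subsequence, for some constant $y_1$. Then $\mu\to0$ and

$$\theta_0\ge c(y_1)/(2y_1^2)\asymp\log(1/\mu).$$

On the other hand, with $y=\sqrt{2N}$,

$$\eta\theta_0\le\frac{C(N)}N\le\max\Big\{\frac2y\log\Big(1+\frac{2y}\mu\Big),\ \frac2K\log\frac K\mu\Big\}=o\Big(\log\frac1\mu\Big),$$

because $y,K\to\infty$. This contradiction proves the claim.

It follows that $c(y_0)\sim y_0\log t_0\gg\log(1/\rho)$. Integrating (10) now gives

$$\mathbf E\big[e^{(1-\eta)C(U)};\,U>z_0\big]\le\frac2\eta e^{-\eta c(y_0)}=o(\rho^2). \tag{11}$$

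**Step 3: the truncated row.** We show that, uniformly for $0\le\theta\le\theta_0$,

$$\max\Big\{\mathbf E\big[e^{\theta U};\,U\le z_0\big],\ \mathbf Ee^{-\theta U}\Big\}\le1+\frac{\mu^2}2(\cosh\theta-1)+o(\rho^2). \tag{12}$$

For the first expectation, let $f(z)=e^{\theta z}$ for $z\le z_0$, continued beyond $z_0$ by its cubic Taylor polynomial. For the second, let $f(z)=e^{-\theta z}$. Both functions are positive and belong to $\mathcal F$. By Lemma 1(b), it suffices to bound $\mathbf Ef(U')$, where

$$U'=\frac{Y'^2-T}2,\qquad Y'=\sum\zeta_i',\qquad T=\sum|\zeta_i'| .$$

Here $\mathbf EU'=0$ and $\mathbf P[T=j]\le\mathbf E\binom Tj\le\mu^j/j!$. Taylor's formula gives

$$f(U')-1-f'(0)U'\le\tfrac12\theta^2U'^2+\theta^3|U'|^3\,\Xi . \tag{13}$$

For the first function we may take $\Xi=e^{c(|Y'|)/4}$, because $\theta_0\min\{y,y_0\}^2/2\le c(y)/4$ for all $y\ge0$. For the second we may take $\Xi=e^{\theta T/2}$.

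*Suppose that $\mu$ is bounded below.* Then $\theta_0\to0$. We have $\mathbf E\,\Xi^2=O(1)$, since $\mathbf P[|Y'|\ge y]\le2e^{-c(y)}$ and $\mathbf Ee^{\theta T}\le\exp(\mu(e^\theta-1))$. Also $\mathbf EU'^2\le\mu^2/2$ and $\mathbf EU'^6=O(\mathbf ET^6)=O(\mu^6)$. By Cauchy–Schwarz, the right side of (13) has expectation at most $\mu^2\theta^2/4+O(\rho^3)$. This proves (12).

*Suppose that $\mu\to0$.* The left side of (13) vanishes when $T\le1$. When $T=2$, the variable $U'$ is a random sign, which contributes at most $\frac{\mu^2}2(\cosh\theta-1)$.

Since $y_0\ge1$, we have $\theta_0\le c(1)/2=O(\log(1/\mu))$. Together with $Tc(1)\le c(T)$, this gives $\Xi\le e^{c(T)/4}\le(3T/\mu)^{T/4}$ for both functions. So the event $T\ge3$ contributes at most

$$\theta^2(1+\theta)\sum_{j\ge3}j^6\,\frac{\mu^j}{j!}\Big(\frac{3j}\mu\Big)^{j/4}=O\big(\theta_0^2\mu^{9/4}\log(1/\mu)\big)=o(\rho^2).$$

This proves (12) in this case too.

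**Step 4: summing the rows.** Let $S_1$ be the sum of those $U_r$ that are at most $z_0$, and let $S_2\ge0$ be the sum of the others. By subadditivity of $C$, (11) and (12),

$$\mathbf E\exp\big(\theta S_1+(1-\eta)C(S_2)\big)\le\exp\big(M(\cosh\theta-1)+o(R)\big),\qquad0\le\theta\le\theta_0. \tag{14}$$

For $a\ge2\eta$ we have

$$\max_{0\le\theta\le\theta_0}\big(\theta aN-M(\cosh\theta-1)\big)\ge\min\{R_{\rm pair}(a\epsilon),\,R\}. \tag{15}$$

Indeed, the unconstrained maximum is $R_{\rm pair}(a\epsilon)$. If its maximizer exceeds $\theta_0$, then $M\sinh\theta_0\le aN$. Since $\cosh\theta-1\le\frac\theta2\sinh\theta$, the value at $\theta_0$ is then at least $\theta_0aN/2\ge R$.

If $S_1+S_2\ge(1-\eta)N$, then one of the following holds:

- $S_2\ge(1-3\eta)N$;
- $S_1\ge aN$ and $S_2\ge(1-2\eta-a)_+N$, for some $a\in\eta\mathbb Z\cap[2\eta,1]$.

Apply Markov's inequality to (14), with $\theta=0$ in the first case and with (15) in the second. Each of these finitely many events has probability at most

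$$\exp\big(-(1-\eta)R((1-3\eta)\epsilon)+o(R)\big).$$

The lower tail is bounded directly by (12) and (15). Altogether,

$$\mathbf P\big[|X'|\ge(1-\eta)\epsilon s\big]\le\exp\big(-(1-7\eta-o(1))R\big).$$

**Step 5: returning to $\Phi$.** The function $(|z|-(1-\eta)\epsilon s)_+^3$ belongs to $\mathcal F$. Lemma 1(a) and Hölder's inequality give

$$\mathbf P[|X|\ge\epsilon s]\le\frac{\|X'\|_{3/\eta}^3}{(\eta\epsilon s)^3}\ \mathbf P\big[|X'|\ge(1-\eta)\epsilon s\big]^{1-\eta}.$$

We have $\|X'\|_{3/\eta}\le m\|Z\|_{3/\eta}=O(m)$. So the prefactor is at most $m^{O(1)}=e^{o(R)}$. Letting $\eta\to0$ completes the proof. ∎

### A.7 Proof of Theorem 3(b): Lower Bound on $\delta_\nu$

Write $R=R_{\rm pair}(\epsilon_1)+R_{\rm pile}(\epsilon_2)$ with $\epsilon_1+\epsilon_2=\epsilon$. If one part is $o(\epsilon)$, replace it by $0$ and the other by $\epsilon$. This changes the sum by a factor $1+o(1)$. So we may assume that each part is either zero or of order $\epsilon$. A zero part requires no construction.

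Take the flat input with $K=\lceil\nu^{-2}\rceil+2$ coordinates and reset $\mu=pK$. This also changes the costs by a factor $1+o(1)$. Each block now throws $K$ signed balls into $b$ rows, and

$$E(x)=\frac2{sK}\sum_rU_r,$$

where $U_r$ is the sum of the products of signs over all pairs of balls in row $r$.

**Step 1: pile-ups that contribute $\epsilon_2$.** There are three cases.

*(i) $\epsilon_2s\nu^2\le1$.* Let $y=\sqrt{\epsilon_2sK}$ and $k=\lceil y\rceil+1$. Then $k\le K$, and $y\to\infty$ because $y^2\asymp N$. Since

$$c(y)=O(R)=O(\epsilon^2m)=O(\epsilon y^2/\mu),$$

we have $y/\mu\to\infty$. In particular $p=\mu/K\to0$.

Require the first row to receive exactly $k$ balls, all positive. This contributes at least $\epsilon_2$ to $E(x)$. Its probability is at least

$$\Big(\frac{\mu}{2k}\Big)^k(1-p)^K=e^{-(1+o(1))c(y)} .$$

*(ii) $\epsilon_2s\nu^2\to\infty$.* The inequality $\epsilon_2s\log(1/p)=O(\epsilon^2m)$ and $p\le1/2$ force $p\to0$. In each of $r=\lceil\epsilon_2s/(K-1)\rceil$ blocks, require all balls to be positive and to land in the first row. This contributes at least $\epsilon_2$. Its probability is

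$$(p/2)^{rK}=e^{-(1+o(1))\epsilon_2s\log(1/p)} .$$

*(iii) $1<\epsilon_2s\nu^2=O(1)$.* By hypothesis $R\gg\log^2m$. Here $N\asymp(\epsilon s)^2$ and $R\le R_{\rm pile}(\epsilon)=O(\epsilon s\log m)$, so $R=o(N)$.

If $\epsilon_1\ne0$, then $v=\epsilon_1/\mu$ satisfies $NH(v)/v=O(R)$. Thus $v\to0$ and $R_{\rm pair}(\epsilon_1)\sim\epsilon_1^2m/4$, which remains true if $K$ is increased. We therefore take $K=\lceil\epsilon_2s\rceil+2$ instead, update $\mu$, and proceed as in (ii) with $r=1$.

In every case the pile-ups have probability at least $e^{-(1+o(1))R_{\rm pile}(\epsilon_2)}$. Condition on them. In case (i) with $k=o(K)$, set aside the first row. Otherwise set aside all affected blocks, of which there are $o(s)$.

There remain $s'\sim s$ independent blocks. Each has $(1-o(1))K$ balls with independent signs, thrown uniformly into $(1-o(1))b$ rows.

**Step 2: pairs that contribute $\epsilon_1$.** Let $M=m\mu^2/2$ and $v=\epsilon_1/\mu$. Both $Mv$ and $Mv^2$ tend to infinity. We show that the remaining rows contribute at least $Mv$ to $\sum U_r$ with probability at least

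$$\exp\big(-(1+o(1))MH(v)-o(R)\big).$$

Note that $MH(v)=R_{\rm pair}(\epsilon_1)$. Given the loads, any rows that the construction leaves unconstrained have a non-negative sum with probability at least $1/324$, by (3). So this estimate will finish the proof.

*Suppose that $v\to0$.* Put $\ell_0=\sqrt{(1+\mu)/v}$. Since $v(1+\mu)=v+\epsilon_1\to0$, we have $v\ell_0\to0$ and $\ell_0/(1+\mu)\to\infty$.

Let $\Pi$ count the pairs of balls that share a row of load at most $\ell_0$. The expected number of all colliding pairs is $(1+o(1))M$. Given one such pair, its row contains $O(\mu)$ further balls on average. Markov's inequality therefore gives $\mathbf E\Pi\sim M$.

Moreover, $\Pi\le m\ell_0^2\le m^{O(1)}M$. So for fixed $\eta>0$,

$$\mathbf P[\Pi\ge(1-\eta)M]\ge m^{-O(1)}=e^{-o(R)} .$$

Condition on such loads $\ell_r$. As $\ell_0^2=o(M)$, we can select rows of load at most $\ell_0$ with $\sum\binom{\ell_r}2\sim(1-\eta)M$. Their variables $U_r$ are independent. For fixed $t$, the moment bound for quadratic chaoses gives

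$$\log\mathbf Ee^{tvU_r}=\tfrac12t^2v^2\binom{\ell_r}2\big(1+O(v\ell_0)\big).$$

By the Gärtner–Ellis theorem, their sum is at least $Mv$ with probability

$$\exp\Big(-(1+o(1))\frac{Mv^2}{2(1-\eta)}\Big).$$

Since $H(v)\sim v^2/2$, letting $\eta\to0$ proves the estimate.

*Suppose that $v$ is bounded below.* Then $\mu\to0$. Put

$$\theta=\operatorname{arcsinh}v,\qquad J_+=\lceil Me^\theta/2\rceil,\qquad J_-=\lfloor Me^{-\theta}/2\rfloor,\qquad J=J_++J_- .$$

Then $J_+-J_-\ge Mv$, $M=O(J)$ and $J\asymp Mv\asymp\epsilon sK$.

Consider a block with $K'$ balls and $b'$ rows, and let $j\le j_0:=\lceil\sqrt\epsilon K\rceil$. The probability of exactly $j$ rows of load two and no larger load is

$$\frac{(K')_{2j}}{2^jj!}\cdot\frac{(b')_{K'-j}}{b'^{K'}}\ \ge\ \frac{\big((1-o(1))K\mu/2\big)^j}{j!}\,e^{-(1+o(1))K\mu/2},$$

where $(a)_j$ denotes the falling factorial.

There are at least $(s'-J/j_0)^J=((1-o(1))s)^J$ ways to assign $J$ labelled objects to the blocks with at most $j_0$ in each. To see this, assign them one at a time: at most $J/j_0$ blocks are ever full. Since $sK\mu/2=M$, the probability of exactly $J$ rows of load two and no larger load is at least

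$$e^{-M-o(J)}M^J/J! .$$

These $J$ rows contribute independent signs. Requiring exactly $J_+$ of them to be positive leaves probability at least

$$e^{-M-o(J)}\frac{(M/2)^J}{J_+!\,J_-!}\ge\exp\big(-MH(v)-O(\theta)-o(J)\big),$$

by Stirling's formula. Both error terms are $o(MH(v))$, because $MH(v)\ge Mv\theta/2$ and $Mv\to\infty$. ∎

### A.8 Proof of Theorem 1 and the Corollaries

**Theorem 1(a).** Put $t=\epsilon/(2+2\epsilon)$ and $\lambda=t/p\le3/4$. Lemma 3(c) gives $D_2\le\lambda^2=\lambda^2d_2/2$, and Lemma 2(b) covers $k\ge3$. Hence

$$\mathbf Ee^{\lambda Z}\le\sum_{k\ge0}\frac{t^kd_k}{k!}=\mathbf Ee^{t(g^2-1)}=e^{-t}\sqrt{1+\epsilon}.$$

Substituting into (4) gives the first bound. The second follows from $\log(1+\epsilon)\le\epsilon-\epsilon^2/2+\epsilon^3/3$.

**Theorem 1(b).** Suppose that $u\to\infty$, and apply Theorem 3(a) with $\nu=1$. The minimum is attained at $k=2$, so the exponent is $\epsilon s\log u\sim\epsilon^2mH(u)/u^2$. The input used in its proof is $(1,1)/\sqrt2$.

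Suppose that $u=O(1)$. For each $x$, apply Chernoff's inequality with the parameter from Lemma 3(c). By (9), uniformly in $x$,

$$\mathbf P[|E(x)|\ge\epsilon]\le2\exp\Big(-\epsilon^2m\Big(\min\Big\{\frac14,\frac{H(u)}{u^2}\Big\}-O(\epsilon)\Big)\Big).$$

For $x=(1,1)/\sqrt2$ we have $\Lambda_x^*=H$. For the flat vector with $n$ coordinates we have $\Lambda_x(\lambda)\ge(1-1/n)\lambda^2$, so $\Lambda_x^*(u)\le(1+o(1))u^2/4$ as $n\to\infty$. Theorem 2 gives the matching lower bounds. ∎

**Corollary 1.** Here $u\to\kappa/\sigma$. By Theorem 1(b),

$$\frac{\log(1/\delta_1)}L\to\min\Big\{\frac\kappa4,\ \sigma\,\frac{H(\kappa/\sigma)}{\kappa/\sigma}\Big\}.$$

The limit is strictly increasing in $\kappa$. Since $H(\sinh\theta)/\sinh\theta=\theta-\tanh(\theta/2)$, it equals 1 at $\kappa=\kappa_*(\sigma)$. At $\kappa=4$, the second term is at least 1 exactly when $4/\sigma\le u_*$. ∎

**Corollary 2.** Write the claimed value as $\min\{\nu_1,\nu_2\}$, with the terms in the displayed order. Note that $\nu_1\to0$. Fix $\gamma>0$. Substituting $\mu=1/(m\nu^2)$ and using $H(t)\sim t\log t$ gives, for $a\in[0,1]$,

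$$\frac{R_{\rm pile}(a\epsilon)}L\to\frac{\sqrt a}\gamma\quad\text{at }\nu=\gamma\nu_1,\qquad\frac{R_{\rm pair}(a\epsilon)}L\to\frac a{\gamma^2}\quad\text{at }\nu=\gamma\nu_2 .$$

The convergence is uniform in $a$, because the functions are monotone and the limits are continuous.

Both costs are non-increasing in $\nu$, and $1-a+\sqrt a\ge1$. So at $\nu=\gamma\min\{\nu_1,\nu_2\}$, every limit point of $R/L$ lies between $1/\gamma$ and $1/\gamma^2$. By Theorem 3(b), eventually $\delta_\nu<\delta$ if $\gamma<1$, and $\delta_\nu>\delta$ if $\gamma>1$. ∎
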